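# How Much Rank Can Deep Nonnegative Graph Neural Networks Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Deidda, Higham and Tudisco proved that the numerical rank of the features of a graph neural network (GNN) with nonnegative weights tends to one, provided that aggregation and activation share an eigenvector and a further contraction condition holds. This excludes graph convolutional networks (GCNs) with tanh on every irregular graph. We remove the eigenvector assumption and determine what replaces rank one. On a connected graph with degree ratio $\kappa$, every GCN with positive inputs, nonnegative weights and biases, and a monotone subhomogeneous activation has limiting numerical rank at most
$$\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
This constant is optimal for every $\kappa$. The bound is approached at the rate of the linear model, uniformly in the weights, and it has a version for layer-dependent aggregation. We also characterize the worst case of every continuous relaxation of the rank. In particular, for each $\kappa>1$ the limiting effective rank can be arbitrarily large.

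## 1 Introduction

Repeated message passing tends to make the features of a GNN degenerate, an effect called oversmoothing. The early guarantees concern energies that measure the distance from a dominant eigenspace, and they require bounds on the weights (Oono & Suzuki, 2020; Cai & Wang, 2020; Wu et al., 2023). For linear networks there are scale-invariant guarantees (Roth & Liebig, 2023; Roth, 2026), with the exact rate for random weights due to Chen et al. (2025). Nonlinear networks with signed weights may avoid oversmoothing altogether (Epping et al., 2024).

The work closest to ours is Zhang et al. (2026). They propose the numerical and effective ranks as measures of oversmoothing, and prove collapse to rank one for nonlinear networks with nonnegative weights of any magnitude. Their argument needs the dominant eigenvector of the aggregation matrices to be an eigenvector of the activation. They observe numerically that collapse can fail for GCNs with tanh, and their theory gives no bound in that case. The same obstacle limits the tanh and sigmoid results of Cai & Wang (2020) to regular graphs. We know of no earlier bound on the limiting rank in this setting.

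Our contributions are the following.

- We bound the limiting numerical rank with no shared eigenvector, allowing biases and layer-dependent aggregation (Theorem 4.1). For fixed aggregation we give a finite-depth bound that is independent of inputs, widths, weights and activation (Theorem 4.3).
- When an eigenvector is shared, we obtain collapse to rank one from a condition on the aggregation matrices alone. For attention matrices the condition is also necessary (Corollary 4.2).
- We identify the exact worst case of every continuous rank measure in GCNs. This shows that our constant is optimal, and that the effective rank admits no such bound (Theorem 5.1 and Corollary 5.2).
- We show that the worst-case numerical rank has order $\sqrt\kappa$ for tanh and order $\log\kappa$ for ReLU with biases. Power functions are the only admissible activations that force rank one on every graph (Theorem 5.3 and Proposition 5.4).

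The upper bounds come from an entrywise comparison with a second network that has row-stochastic aggregation. The lower bounds come from graphs that mix on many separated time scales.

Several tools are borrowed. Measuring feature columns in the Hilbert distance follows Zhang et al. (2026), and nonlinear weak ergodic theorems go back at least to Nussbaum (1990). We also use the Kantorovich inequality (Kantorovich, 1948), Dobrushin's coefficient (Seneta, 2006), and a special case of the Lorenz-order theorem of Fellman (1976) and Jakobsson (1976). The constructions use equitable partitions (Godsil & Royle, 2001) and nearly decomposable Markov chains (Simon & Ando, 1961). We prove the forms that we need.

## 2 Background

Inequalities, products and quotients of vectors are entrywise. For $x,y>0$, the *spread* and the Hilbert distance are
$$\operatorname{sp}(x)=\frac{\max_i x_i}{\min_i x_i},\qquad d_H(x,y)=\log\operatorname{sp}(x/y).$$
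Balls for $d_H$ are convex cones, and nonnegative matrices without zero rows do not increase $d_H$ (Lemmens & Nussbaum, 2012).

### 2.1 Graph Convolutional and Attention Networks

We study the update
$$X^{(l+1)}=\sigma\big(A^{(l)}X^{(l)}W^{(l)}+\mathbf 1\,b^{(l)\top}\big),\tag{1}$$
where $X^{(l)}$ has $N$ rows, the widths are arbitrary, and $\sigma$ acts entrywise.

All graphs are simple and connected. Let $\tilde A$ be the adjacency matrix, $d_i$ the degree of node $i$, and $\tilde D=\operatorname{diag}(1+d_i)$. A GCN uses $A^{(l)}=A=\tilde D^{-1/2}(\tilde A+I)\tilde D^{-1/2}$. This matrix is primitive, and $Au=u$ for $u_i=\sqrt{1+d_i}$. The *degree ratio* is
$$\kappa=\frac{1+\max_i d_i}{1+\min_i d_i}=\operatorname{sp}(u)^2 .$$
In a graph attention network the $A^{(l)}$ are row-stochastic and depend on the features. Our statements are deterministic and apply to the matrices that actually occur.

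### 2.2 Nonnegative Networks

**Definition 2.1.** An activation is *admissible* if it maps $(0,\infty)$ into itself, is nondecreasing there, and $\sigma(t)/t$ is nonincreasing there. The network (1) is *nonnegative* if

- $\sigma$ is admissible and $X^{(0)}>0$;
- $A^{(l)}$, $W^{(l)}$ and $b^{(l)}$ are nonnegative;
- no row of $A^{(l)}$ vanishes, and $b^{(l)}_j+\sum_kW^{(l)}_{kj}>0$ for all $j$.

Admissibility is the order-preserving and subhomogeneous assumption of Zhang et al. (2026). It holds for ReLU, LeakyReLU, tanh, sigmoid and softplus, and for hardtanh, which equals $\min(t,1)$ for $t>0$. For $t>0$ and $0<\alpha\le1\le\beta$ it gives
$$\alpha t\le t'\le\beta t\quad\Longrightarrow\quad\alpha\sigma(t)\le\sigma(t')\le\beta\sigma(t).\tag{2}$$
In particular, $\sigma$ is continuous on $(0,\infty)$.

**Definition 2.2.** The sequence $(A^{(l)})$ is *weakly ergodic* if, for every $l$ and all $x,y>0$,
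$$d_H\big(A^{(m)}\cdots A^{(l)}x,\;A^{(m)}\cdots A^{(l)}y\big)\to0\quad\text{as }m\to\infty.$$

This holds for every GCN by the Perron–Frobenius theorem. It also holds for attention matrices whose entries on edges and self-loops are bounded below, since products of $N-1$ consecutive matrices are then uniformly positive.

## 3 Rank Collapse

### 3.1 Existing Measures and Guarantees

Let $p_k$ be the singular values of $X$ divided by their sum $\|X\|_*$. Zhang et al. (2026) consider
$$\operatorname{NumRank}(X)=\frac{\|X\|_F^2}{\|X\|_2^2},\qquad\operatorname{StabRank}(X)=\frac{\|X\|_*^2}{\|X\|_F^2},\qquad\operatorname{Erank}(X)=e^{-\sum_kp_k\log p_k}.$$
More generally, a *rank measure* is a real function $r$ of nonzero matrices that is scale-invariant, depends only on the nonzero singular values, and is continuous for each fixed matrix size.

Their Theorem 5.3 states that $\operatorname{NumRank}(X^{(l)})\to1$ if all columns converge uniformly in $d_H$ to one vector $u$. For bias-free networks with a shared eigenvector, their Lemma 5.2 and Appendix A.6 establish this convergence in three situations. Two assume that a product of one-layer contraction factors tends to zero. The third assumes differentiability and strictly positive lower bounds on Jacobians along the trajectory.

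### 3.2 The Shared Eigenvector: What It Excludes

A vector $u>0$ is an eigenvector of $\sigma$ if $\sigma(tu)$ is parallel to $u$ for all $t>0$. Suppose that $q=u_i/u_j>1$ for some $i,j$. The monotone function $\sigma(t)/t$ is then invariant under $t\mapsto qt$, so it is constant. The assumption therefore holds in only two cases: $u$ is constant, or $\sigma$ is linear on $(0,\infty)$. On an irregular graph, it covers only those GCNs that act linearly on their positive features.

## 4 The Rank Without a Shared Eigenvector

Write
$$\Gamma(K)=\frac{(K+1)^2}{4K}=1+\frac{(K-1)^2}{4K}.$$
All proofs are in Appendix A.

**The layer-dependent case.** We replace the dominant eigenvector by $u^{(l)}=A^{(l-1)}\cdots A^{(0)}\mathbf 1$.

**Theorem 4.1.** *Consider a nonnegative network with weakly ergodic aggregation, and suppose that $K=\limsup_l\operatorname{sp}(u^{(l)})$ is finite. Then*
$$\limsup_{l\to\infty}\max_jd_H\big(X^{(l)}_{:,j},u^{(l)}\big)\le\log K,\qquad\limsup_{l\to\infty}\operatorname{NumRank}(X^{(l)})\le\Gamma(K).$$
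*If $\sigma$ is linear on $(0,\infty)$ and there are no biases, both bounds hold with $1$ in place of $K$, whatever the spread of $u^{(l)}$.*

If the $A^{(l)}$ have a common positive eigenvector $u$, weak ergodicity gives $K=\operatorname{sp}(u)$. Thus $K=\sqrt\kappa$ for a GCN. For example, $\kappa\le100$ forces a limiting numerical rank of at most $3.025$, for any number of nodes and channels.

**Corollary 4.2.** *(a) Consider a bias-free nonnegative network in which all $A^{(l)}$ and $\sigma$ share a positive eigenvector. If the aggregation is weakly ergodic, then $\operatorname{NumRank}(X^{(l)})\to1$.*

*(b) A row-stochastic sequence $(A^{(l)})$ is weakly ergodic if and only if $\operatorname{NumRank}(X^{(l)})\to1$ for every nonnegative network built on any tail of the sequence.*

The corollary needs no smoothness, strict subhomogeneity or mixing between channels.

**The fixed-aggregation case.** Let $A=D_1SD_2$ be primitive, with $S$ symmetric and nonnegative and $D_1,D_2$ positive diagonal. Let $u,v$ be its right and left Perron vectors, and let $\pi$ be the probability vector proportional to $uv$. Put $\lambda=|\lambda_2|/\lambda_1$, with the eigenvalues ordered by modulus. For both the GCN and the random-walk normalization, $\pi_i\propto1+d_i$.

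**Theorem 4.3.** *Let $K=\operatorname{sp}(u)$ and $\varepsilon_l=\lambda^l/\min_i\pi_i$. Whenever $\varepsilon_l<1$, every nonnegative network with $A^{(l)}=A$ satisfies*
$$\operatorname{NumRank}(X^{(l)})\le\Gamma\Big(K\,\frac{1+\varepsilon_l}{1-\varepsilon_l}\Big).$$
*If $u$ is constant, or if $\sigma$ is linear on $(0,\infty)$ and there are no biases, then $\operatorname{NumRank}(X^{(l)})\le1/(1-\varepsilon_l^2)$.*

The rate $\lambda^{2l}$ in the last bound is optimal. Take a bias-free ReLU GCN with $W^{(l)}=I$ and $X^{(0)}=[u+\eta u_2,\;u-\eta u_2]$, where $u,u_2$ are unit eigenvectors for $\lambda_1,\lambda_2$ and $\eta$ is small. Its numerical rank is $1+\eta^2\lambda^{2l}$.

## 5 How Much Rank Can Survive

### 5.1 The Worst Case of Every Rank Measure

For a rank measure $r$ and $K>1$, let $r^*(K)$ be the supremum of $r(M)$ over positive matrices $M$, of any size, whose columns all have spread at most $K$.

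**Theorem 5.1.** *(a) Every nonnegative GCN with $\kappa\le K^2$ satisfies $\limsup_lr(X^{(l)})\le r^*(K)$.*

*(b) For every $c<r^*(K)$ there are a graph with $\kappa\le K^2$ and a square matrix $W\ge0$ such that $X^{(l+1)}=\operatorname{hardtanh}(AX^{(l)}W)$ satisfies $\liminf_lr(X^{(l)})>c$ for every $X^{(0)}>0$.*

**Corollary 5.2.** *For every $K>1$,*
$$\operatorname{NumRank}^*(K)=\Gamma(K),\qquad\operatorname{StabRank}^*(K)=\operatorname{Erank}^*(K)=\infty.$$

The constant in Theorem 4.1 is therefore optimal, even for bias-free GCNs that use one weight matrix in all layers. The rank relaxations can also disagree completely. With $\kappa\le1.1$, the numerical rank eventually falls below $1.001$, while the effective rank can remain above any prescribed number.

### 5.2 The Role of the Activation

Let $R(\sigma,K)$ be the supremum of $\limsup_l\operatorname{NumRank}(X^{(l)})$ over nonnegative GCNs with activation $\sigma$ and $\kappa\le K^2$. Call an admissible $\sigma$ *saturating* if $\sigma(t)/t\to1$ as $t\downarrow0$ and $\sigma(t)\to1$ as $t\to\infty$. Examples are tanh, softsign and hardtanh.

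**Theorem 5.3.** *Let $K>1$.*

*(a) If $\sigma$ is saturating, then*
$$\max\Big\{\frac{\sigma(1)^5}{128},\frac1{\Gamma(K)}\Big\}\le\frac{R(\sigma,K)-1}{\Gamma(K)-1}\le1,$$
*and the lower bound needs no biases.*

*(b) If $\sigma(t)=t$ for $t>0$, as for ReLU and LeakyReLU, then*
$$\tfrac1{12}\lfloor\log_4K\rfloor\le R(\sigma,K)\le8\big(1+\lceil\log_2\Gamma(K)\rceil\big).$$

The growth in (b) is due entirely to the biases, by Theorem 4.1. Without biases, we can say exactly when the limit is always one.

**Proposition 5.4.** *Let $\sigma$ be admissible. Then $\operatorname{NumRank}(X^{(l)})\to1$ for every bias-free nonnegative GCN with activation $\sigma$ if and only if $\sigma(t)=ct^p$ on $(0,\infty)$, with $c>0$ and $0\le p\le1$.*

## 6 Conclusion

Rank-one collapse in nonnegative GNNs is the case $K=1$ of a sharp bound that needs no eigenvector assumption. In a GCN, depth confines each feature column to a Hilbert ball whose radius is set by the degree ratio. In the worst case, the normalized singular values obey no further constraint. This confinement controls the numerical rank but not the effective rank, so the choice between the two measures can change the diagnosis of oversmoothing.

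## References

- C. Cai and Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy and P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.
- B. Epping, A. René, M. Helias and M. T. Schaub. Graph neural networks do not always oversmooth. arXiv:2406.02269, 2024.
- J. Fellman. The effect of transformations on Lorenz curves. *Econometrica* 44, 1976.
- C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.
- U. Jakobsson. On the measurement of the degree of progression. *J. Public Economics* 5, 1976.
- L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Mat. Nauk* 3, 1948.
- B. Lemmens and R. Nussbaum. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.
- R. Nussbaum. Some nonlinear weak ergodic theorems. *SIAM J. Math. Anal.* 21, 1990.
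- K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- A. Roth. Towards understanding and avoiding limitations of convolutions on graphs. arXiv:2602.04709, 2026.
- A. Roth and T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. arXiv:2308.16800, 2023.
- E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 2006.
- H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica* 29, 1961.
- X. Wu, A. Ajorlou, Z. Wu and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. arXiv:2305.16102, 2023.
- K. Zhang, P. Deidda, D. Higham and F. Tudisco. Are we measuring oversmoothing in graph neural networks correctly? *ICLR*, 2026. arXiv:2502.04591.

## A Proofs of the Main Results

### A.1 Three Lemmas

The first lemma is a form of the Kantorovich inequality.

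**Lemma A.1.** *If $d_H(x,u)\le\log K$, then $\|x\|^2\|u\|^2\le\Gamma(K)\langle x,u\rangle^2$. If every column of $X$ satisfies this hypothesis, then $\operatorname{NumRank}(X)\le\Gamma(K)$.*

*Proof.* Let $\|u\|=1$, and choose $a>0$ with $au\le x\le Kau$. Expanding $\langle Kau-x,\,x-au\rangle\ge0$ gives
$$(K+1)a\langle x,u\rangle\ge\|x\|^2+Ka^2\ge2\sqrt K\,a\|x\|.$$
Squaring and summing over columns gives $\|X\|_F^2\le\Gamma(K)\|X^\top u\|^2\le\Gamma(K)\|X\|_2^2$. ∎

The second lemma reduces a general network to a row-stochastic one. Suppose that $A^{(l)}v^{(l)}=\rho_lv^{(l+1)}$ for $l\ge l_0$, with $v^{(l)}>0$ and $\rho_l>0$. Put
$$U_l=\operatorname{diag}(v^{(l)}),\qquad Y^{(l)}=U_l^{-1}X^{(l)},\qquad P^{(l)}=\rho_l^{-1}U_{l+1}^{-1}A^{(l)}U_l.$$
The $P^{(l)}$ are row-stochastic. Define the *comparison network* by
$$Z^{(l_0)}=Y^{(l_0)},\qquad Z^{(l+1)}=\sigma\big(\rho_lP^{(l)}Z^{(l)}W^{(l)}+\mathbf 1\,b^{(l)\top}\big).$$

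**Lemma A.2.** *If $\mathbf 1\le v^{(l)}\le K\mathbf 1$ for all $l\ge l_0$, then $Y^{(l)}\le Z^{(l)}\le KY^{(l)}$ for all $l\ge l_0$. Hence*
$$d_H\big(X^{(l)}_{:,j},v^{(l)}\big)\le\log K+\log\operatorname{sp}\big(Z^{(l)}_{:,j}\big).\tag{3}$$
*If $\sigma$ is linear on $(0,\infty)$ and there are no biases, (3) holds without the term $\log K$ and without bounds on $v^{(l)}$.*

*Proof.* We use induction on $l$. Fix an entry $(i,j)$ and write
$$\nu=v^{(l+1)}_i,\qquad b=b^{(l)}_j,\qquad\eta=\rho_l\big(P^{(l)}Y^{(l)}W^{(l)}\big)_{ij}.$$
The pre-activation of $X^{(l+1)}_{ij}$ is $\xi=\nu\eta+b$. By the induction hypothesis, the pre-activation $\zeta$ of $Z^{(l+1)}_{ij}$ lies in $[\eta+b,\,K\eta+b]$. Since $1\le\nu\le K$, it follows that $\xi/\nu\le\zeta\le K\xi/\nu$. Now (2) gives
$$\sigma(\xi)/\nu\le\sigma(\zeta)\le K\sigma(\xi)/\nu,$$
and $\sigma(\xi)/\nu=Y^{(l+1)}_{ij}$. In the linear bias-free case, $Y$ and $Z$ obey the same recursion and coincide. ∎

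For a row-stochastic matrix $Q$, let $\delta(Q)$ be Dobrushin's coefficient. It is the largest value of $(Qf)_i-(Qf)_{i'}$ over all $i,i'$ and $f\in[0,1]^N$, and it is attained at some $f\in\{0,1\}^N$.

**Lemma A.3.** *Let $Z^{(l)}$ be a nonnegative network with row-stochastic matrices $P^{(l)}$, and let $\tau_l=\max_j\operatorname{sp}(Z^{(l)}_{:,j})^{1/2}$. For $m>l$,*
$$\tau_m-1\le\frac{1+\delta(P^{(m-1)}\cdots P^{(l)})}2\,(\tau_l-1).$$

*Proof.* Put $\tau=\tau_l$ and $Q_n=P^{(n-1)}\cdots P^{(l)}$, with $Q_l=I$. Let $\mathcal C_n$ be the set of vectors $z$ for which there are $t>0$ and $f\in[1,\tau]^N$ with
$$t\,Q_nf/\tau\le z\le t\,Q_nf.$$
Each column $z$ of $Z^{(l)}$ lies in $\mathcal C_l$. To see this, take $t=\sqrt{\max z\cdot\min z}$, with $f_i=\tau$ if $z_i\ge t$ and $f_i=1$ otherwise.

Each $\mathcal C_n$ is a convex cone containing $\mathbf 1$, and $P^{(n)}\mathcal C_n\subseteq\mathcal C_{n+1}$. Moreover, $Q_nf/\tau\le\mathbf 1\le Q_nf$. So (2) shows that $\sigma$ preserves $\mathcal C_n$, replacing $t$ by $\sigma(t)$. Every column $z$ of $Z^{(m)}$ therefore lies in $\mathcal C_m$.

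With $\delta=\delta(Q_m)$, we obtain
$$\operatorname{sp}(z)\le\tau\operatorname{sp}(Q_mf)\le\tau\big(1+\delta(\tau-1)\big).$$
The arithmetic–geometric mean inequality gives $2\tau_m\le\tau+1+\delta(\tau-1)$. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Let $v^{(l)}=u^{(l)}/\min_iu^{(l)}_i$. Fix $K'>K$, choose $l_0$ such that $v^{(l)}\le K'\mathbf 1$ for $l\ge l_0$, and form the comparison network. For $f>0$ and fixed $l$, weak ergodicity gives
$$\log\operatorname{sp}\big(P^{(m-1)}\cdots P^{(l)}f\big)=d_H\big(A^{(m-1)}\cdots A^{(l)}U_lf,\;A^{(m-1)}\cdots A^{(l)}v^{(l)}\big)\to0.$$
Applying this to the finitely many $f\in\{1,2\}^N$ shows that $\delta(P^{(m-1)}\cdots P^{(l)})\to0$.

By Lemma A.3, $\tau_l-1$ is nonincreasing. After any given layer, it eventually drops to at most $3/4$ of its value at that layer. Hence $\tau_l\to1$. Apply (3) and Lemma A.1, and let $K'\downarrow K$. In the linear bias-free case, use the last assertion of Lemma A.2 with $l_0=0$. This proves the theorem.

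Part (a) of the corollary follows from the two cases in Section 3.2. In part (b) we have $u^{(l)}=\mathbf 1$, so weak ergodicity is sufficient. Conversely, start at any layer with the features $[\mathbf 1,x]$, $x>0$, and use ReLU, identity weights and no biases. The features $[\mathbf 1,Qx]$, where $Q$ is the product of the aggregation matrices, stay in a compact set of positive matrices. If their numerical rank tends to one, every limit point has rank one, so $\operatorname{sp}(Qx)\to1$. The triangle inequality for $d_H$ gives weak ergodicity. ∎

### A.3 Proof of Theorem 4.3

Form the comparison network with $v^{(l)}=u/\min_iu_i$ and $l_0=0$. Its matrix has the form $P=\Delta_1S\Delta_2$ with positive diagonal $\Delta_1,\Delta_2$. It is therefore reversible, and its stationary distribution is $\pi$.

For $z>0$, let $\bar z=\pi^\top z$ and $\operatorname{cv}(z)=\|z-\bar z\mathbf 1\|_{L^2(\pi)}/\bar z$. The spectral theorem gives $\operatorname{cv}(Pz)\le\lambda\operatorname{cv}(z)$. By the triangle inequality, each sublevel set of $\operatorname{cv}$ is a convex cone containing $\mathbf 1$.

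Next we show that $\operatorname{cv}(\sigma(z))\le\operatorname{cv}(z)$, which is a case of the Fellman–Jakobsson theorem. Choose $c>0$ such that $z'=c\sigma(z)$ has mean $\bar z$. By continuity, $c\sigma(t_*)=t_*$ for some $t_*>0$. By (2), each $z'_i$ lies between $z_i$ and $t_*$, so $|z'_i-t_*|\le|z_i-t_*|$. Since the means agree, the variance of $z'$ is at most that of $z$.

Put $\pi_*=\min_i\pi_i$. Every $z>0$ has $z_i\le\bar z/\pi_*$, and hence $\operatorname{cv}(z)\le\pi_*^{-1/2}$. It follows that each column $z$ of $Z^{(l)}$ has $\operatorname{cv}(z)\le\lambda^l\pi_*^{-1/2}$, and
$$|z_i/\bar z-1|\le\pi_*^{-1/2}\operatorname{cv}(z)\le\varepsilon_l.$$
Thus $\operatorname{sp}(z)\le(1+\varepsilon_l)/(1-\varepsilon_l)$. Lemmas A.2 and A.1 give both bounds, since $\Gamma\big(\frac{1+\varepsilon}{1-\varepsilon}\big)=\frac1{1-\varepsilon^2}$. ∎

### A.4 From Markov Chains to Graphs

Fix $K>1$ and a rank measure $r$. We will use the following observation.

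$(\ast)$ For a fixed number of rows, $r(X)$ is a uniformly continuous function of $XX^\top/\|X\|_F^2$.

Indeed, $r(X)$ equals $r$ of the square root of this matrix, and the positive semidefinite matrices of trace one form a compact set.

In this subsection, $\sigma$ is either saturating or the identity on $(0,\infty)$. In the saturating case, with $s=\sigma(1)$,
$$s\min(t,1)\le\sigma(t)\le\min(t,1).\tag{4}$$

Call a number $c$ *attainable* if, for each $\epsilon>0$, some nonnegative GCN with $\kappa\le K^2$ and layer-independent parameters satisfies $\liminf_lr(X^{(l)})\ge c-\epsilon$ for every positive input. For saturating $\sigma$ we also require zero biases. Limits of attainable numbers are attainable.

A *model* consists of a finite set $V$ of types, masses $\pi_a>0$, a vector $u\in[1,K]^V$, and a row-stochastic matrix $P$ with $\pi_aP_{ab}=\pi_bP_{ba}$. Put $\Pi=\operatorname{diag}(\pi)$ and
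$$F_w(y)=\sigma\big(w\,u\,(Py)\big)/u\qquad(w>0).$$
A vector is *reachable* if it is obtained from $\mathbf 1/u$ by applying one or more of these maps.

**Lemma A.4.** *If all columns of $Y$ are reachable, then $r(\Pi^{1/2}Y)$ is attainable.*

*Proof.* Keep the weights that produce $Y$ fixed. Then $r(\Pi^{1/2}Y)$ depends continuously on $u$ and on the symmetric matrix $(\pi_aP_{ab})$. We may therefore assume that all entries of both are positive rationals.

*The graph.* Choose an integer $L$ such that all $m_{ab}=Lu_a^2P_{ab}$ are integers at least $3$. Choose $L'$ such that all $n_a=L'\pi_a/u_a^2$ are even integers exceeding every $m_{bc}$. Reversibility gives $n_am_{ab}=n_bm_{ba}$.

Take $n_a$ nodes of type $a$, and put a connected $(m_{aa}-1)$-regular circulant graph on them. For each pair of distinct types $a,b$ and each integer $0\le e<n_am_{ab}$, join node $\lfloor e/m_{ab}\rfloor$ of type $a$ to node $e\bmod n_b$ of type $b$. The resulting graph is simple and connected. Counting itself, a node $i$ of type $a$ has $m_{ab}$ neighbours of type $b$. Hence $1+d_i=Lu_a^2$, and $\kappa\le K^2$.

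Lift $y\in\mathbb R^V$ to the vector $x$ that equals $u_ay_a$ on the nodes of type $a$. At such a node,
$$(Ax)_i=\sum_b\frac{m_{ab}\,u_by_b}{Lu_au_b}=u_a(Py)_a.$$
So $\sigma(wAx)$ is the lift of $F_w(y)$, and $\mathbf 1$ is the lift of $\mathbf 1/u$. The lift $\hat Y$ of $Y$ satisfies $\hat Y^\top\hat Y=L'Y^\top\Pi Y$. Thus $r(\hat Y)=r(\Pi^{1/2}Y)$.

*The weights.* Take one root channel. For each column $F_{w_n}\circ\dots\circ F_{w_1}(\mathbf 1/u)$ of $Y$, attach to the root a path of $n$ channels. The $k$th channel on the path reads only its predecessor, with weight $w_k$. Replace the last channel of each path by $q$ copies.

If the root were held at $\mathbf 1$, the features would equal a fixed matrix $X_q$ after finitely many layers. As $q\to\infty$ we have $q^{-1}X_qX_q^\top\to\hat Y\hat Y^\top$. By $(\ast)$, we can fix $q$ such that $r(X_q)$ is within $\epsilon/2$ of $r(\hat Y)$. For the identity activation, give the root bias $1$ and no incoming weight. This completes the proof in that case.

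For saturating $\sigma$, let the root read itself with weight $w_0\ge2K/s$, and let $t_l$ be its smallest entry at layer $l$. Since $A\mathbf 1\ge\mathbf 1/K$, (4) gives
$$t_{l+1}\ge\sigma(w_0t_l/K)\ge\min(2t_l,s).$$
So $t_l\ge s$ for large $l$, and thereafter all entries of the root lie in $[\sigma(w_0s/K),1]$. For large $l$, the matrix $X^{(l)}$ is a fixed continuous function of a fixed number of the latest root values. This function does not depend on $w_0$. Taking $w_0$ large gives $\liminf_lr(X^{(l)})\ge r(X_q)-\epsilon/2$. ∎

Now fix $V$, $\pi$ and $u$, and let $\mathcal F_1,\dots,\mathcal F_m$ be partitions of $V$, each at least as coarse as its predecessor. Let $E_j$ take $\pi$-averages over the blocks of $\mathcal F_j$, and put
$$G_{j,w}(y)=\sigma\big(w\,u\,(E_jy)\big)/u.$$

**Lemma A.5.** *If each column of $Y$ is obtained from $\mathbf 1/u$ by applying one or more maps $G_{j,w}$, then $r(\Pi^{1/2}Y)$ is attainable.*

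*Proof.* Put $E_0=I$. For an integer $n\ge2$, define
$$P_n=I-\sum_{k=1}^mn^{-2k}(E_{k-1}-E_k).$$
This is a convex combination of $E_0,\dots,E_m$, so it defines a model. The differences $E_{k-1}-E_k$ are mutually orthogonal projections in $L^2(\pi)$. Therefore
$$P_n^T=E_m+\sum_{k=1}^m(1-n^{-2k})^T(E_{k-1}-E_k).$$
Take $T=n^{2j+1}$ and let $n\to\infty$. The coefficients tend to $0$ for $k\le j$ and to $1$ for $k>j$, so $P_n^T\to E_j$.

For fixed $n$, the limit $\sigma(t)/t\to1$ at zero gives
$$F_{w/\eta}\circ F_1^{T-2}\circ F_\eta(y)\to\sigma\big(w\,u\,(P_n^Ty)\big)/u\qquad(\eta\downarrow0),$$
locally uniformly in $y>0$. Choose first $n$ large and then $\eta$ small. All columns of $Y$ are then approximated by reachable vectors of a single model, and Lemma A.4 applies. ∎

### A.5 Proofs of Theorem 5.1 and Corollary 5.2

**Upper bound.** Let $u_i=\sqrt{1+d_i}$, and write each column of $X^{(l)}$ as $uy$. Replace $y$ by $y'=\min(y,K\min_iy_i)$. By Theorem 4.1, this changes all entries by factors that tend to one uniformly. By $(\ast)$, it changes $r$ by $o(1)$.

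Let $M$ be the matrix with columns $y'$, with row $i$ repeated $1+d_i$ times. It has the same Gram matrix as the modified features, and its columns have spread at most $K$. Hence $r(X^{(l)})\le r^*(K)+o(1)$.

**Lower bound.** Let $\sigma$ be hardtanh, and let $M\in\mathbb R^{m\times d}$ be positive with column spreads at most $K$. We show that $r(M)$ is attainable. By continuity and scale invariance, we may assume that
$$M_{ij}=c_j\Big(\frac1K+\Big(1-\frac1K\Big)e^{-a_{ij}}\Big),\qquad a_{ij}>0,\quad0<c_j\le\frac1K.$$
Take types $(i,k)$ with $1\le i\le m$ and $0\le k\le d$. For a large integer $n$, set
$$u_{(i,0)}=1,\quad\pi_{(i,0)}=1,\qquad u_{(i,k)}=K,\quad\pi_{(i,k)}=a_{ik}n^{k-d-1}\quad(k\ge1).$$
Let $\mathcal F_j$ consist of the blocks $\{(i,0),\dots,(i,j)\}$ and singletons.

Iterate $G_{j,1}(y)=\min(E_jy,\mathbf 1/u)$, starting from $\mathbf 1/u$. All values stay in $[1/K,1]$, and each type with $k\ge1$ has value $1/K$ after every step. At $(i,0)$, each step divides the excess over $1/K$ by
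$$1+\sum_{k=1}^ja_{ik}n^{k-d-1}=1+n^{j-d-1}\big(a_{ij}+O(1/n)\big).$$
After $n^{d+1-j}$ steps, the value at $(i,0)$ is therefore $M_{ij}/c_j+o(1)$.

Finally apply $G_{j,c_j}$, which here equals $c_jE_j$ because $c_j\le1/K$. Let the result be column $j$ of $Y$. As $n\to\infty$, the rows $(i,0)$ of $\Pi^{1/2}Y$ converge to the rows of $M$, and the other rows converge to zero. By Lemma A.5, $r(M)$ is attainable. ∎

**The corollary.** Lemma A.1 with $u=\mathbf 1$ gives $\operatorname{NumRank}^*(K)\le\Gamma(K)$.

For the lower bounds, fix integers $0<p<q$ and index the rows of $M$ by $\omega\in\{1,\dots,q\}^d$. Put $M_{\omega j}=K$ if $\omega_j\le p$, and $M_{\omega j}=1$ otherwise. With $\theta=p/q$,
$$q^{-d}M^\top M=\mu^2\mathbf 1\mathbf 1^\top+\nu I,\qquad\mu=1+(K-1)\theta,\quad\nu=(K-1)^2\theta(1-\theta).$$
As $d\to\infty$,
$$\operatorname{NumRank}(M)=\frac{d(\mu^2+\nu)}{d\mu^2+\nu}\to1+\frac\nu{\mu^2},\qquad\operatorname{StabRank}(M)\ge\frac{d\,\nu}{\mu^2+\nu}\to\infty.$$
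As $\theta\to1/(K+1)$, the first limit tends to $\Gamma(K)$. Jensen's inequality gives $\operatorname{Erank}\ge1/\sum_kp_k^2=\operatorname{StabRank}$. ∎

### A.6 Proof of Theorem 5.3

**Part (a).** The upper bound is Theorem 4.1.

For the first lower bound, take two types of mass one, with $u=(1,K)$ and with $P$ exchanging the types. As $\eta\downarrow0$, the vectors $\eta^{-1}F_\eta(\mathbf 1/u)$ and $\eta^{-1}F_1(F_\eta(\mathbf 1/u))$ tend to $(1/K,1)$ and $(1,1/K)$. Lemma A.4 gives
$$R(\sigma,K)-1\ge\Big(\frac{K-1}{K+1}\Big)^2=\frac{\Gamma(K)-1}{\Gamma(K)}.$$
Let $s=\sigma(1)$. Since $\Gamma(K)\le K$, this proves (a) for $K\le128s^{-5}$.

For larger $K$, let $m=\lfloor s^3K/8\rfloor$ and $a=s^2/2$. For $1\le k\le m$, take three types $(k,0),(k,1),(k,2)$. Their $u$-values are $1,K,K$, and their masses are $1,\ a^{-1}-1,\ a^{-2}-a^{-1}$. In the partition $\mathcal F_h$, for $1\le h\le2m$, merge $(k,1)$ with $(k,0)$ if $h>k$. Merge $(k,2)$ with them as well if $h>2m+1-k$.

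To build column $j\le m$, start from $\mathbf 1/u$ and iterate
$$G_{2m+1-j,\,1/(as)}\circ G_{j,\,1/s}.$$
By (4), every vector along the way is at most $\mathbf 1/u$. In the first and second averages, type $(k,0)$ carries the following fractions of the mass of its block:
$$(\theta_1,\theta_2)=\begin{cases}(a,a)&k<j,\\(1,a)&k=j,\\(1,a^2)&k>j.\end{cases}$$

Let $y$ be the value at $(k,0)$. If $k=j$ and $y\ge s$, both pre-activations are at least $1$. The value at $(j,0)$ thus stays in $[s,1]$. If $k\ne j$, then $\theta_1\theta_2=a^2$, and by (4) the next value is at most
$$\frac1{as}\Big(\frac{\theta_2}s\Big(\theta_1y+\frac1K\Big)+\frac1K\Big)\le\frac y2+\frac3{s^3K}.$$
After enough iterations, these values are all at most $7/(s^3K)$.

Write $\Pi^{1/2}Y=D+B$, where $D$ holds the entries in positions $((j,0),j)$. Then $\|\Pi^{1/2}Y\|_F^2\ge ms^2$ and $\|D\|_2\le1$. Also
$$\|B\|_F^2\le\frac{m^2}{K^2}\big(49s^{-6}+a^{-2}\big)\le\frac{53m^2}{s^6K^2}\le1.$$
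Lemma A.5 gives $R(\sigma,K)\ge ms^2/4\ge s^5K/64$. Since $K\ge128s^{-5}$, we conclude that
$$R(\sigma,K)-1\ge\frac{s^5K}{128}\ge\frac{s^5}{128}\big(\Gamma(K)-1\big).$$

**Part (b), upper bound.** Each column of $X^{(l)}$ has the form $A^lx+\sum_{k<l}c_kA^k\mathbf 1$, with $x\ge0$ and $c_k\ge0$. Let $u$ be the unit Perron vector, so that $A^l\to uu^\top>0$. Replace $A^lx$ by $\frac{\langle u,x\rangle}{\langle u,\mathbf 1\rangle}A^l\mathbf 1$. This changes every entry by a factor $1+o(1)$, uniformly in $x$.

Both norms in the numerical rank are monotone on nonnegative matrices. It therefore suffices to bound $\operatorname{NumRank}(X)$ when each column of $X$ is a nonnegative combination of the vectors $A^k\mathbf 1$.

Split $X=X_0+X_1$ according to the parity of $k$. Fix $e\in\{0,1\}$ and put $v=A^e\mathbf 1$. Each column of $X_e$ is $g(A^2)v$ for a polynomial $g$ with nonnegative coefficients. Since $d_H(v,u)\le\log K$, Lemma A.1 gives $\langle u,v\rangle^2\ge\|v\|^2/\Gamma(K)$.

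Order an orthonormal eigenbasis $\phi_1=u,\phi_2,\dots$ of $A$ by decreasing $\lambda_k^2$. Divide $(0,1)$ into consecutive intervals of lengths $\langle\phi_k,v\rangle^2/\|v\|^2$. Represent $g(A^2)v$ by the function $f$ that equals $\|v\|\,g(\lambda_k^2)$ on the $k$th interval. This representation preserves inner products. Each $f$ is nonnegative, nonincreasing, and constant on $I_0=(0,2^{-n})$, where $n=\lceil\log_2\Gamma(K)\rceil$.

Let $I_k=(2^{k-1-n},2^{k-n})$ for $1\le k\le n$, and let $Q$ be the orthogonal projection that averages over each of $I_0,\dots,I_n$. For $k\ge1$, the values of $f$ on $I_k$ are at most its mean on $I_{k-1}$. We have $|I_1|=|I_0|$, and $|I_k|=2|I_{k-1}|$ for $k\ge2$. It follows that $\|f\|^2\le2\|Qf\|^2$. Since $Q$ has rank $n+1$,
$$\|X_e\|_F^2\le2(n+1)\|X_e\|_2^2\le2(n+1)\|X\|_2^2.$$
The triangle inequality gives $\|X\|_F^2\le8(n+1)\|X\|_2^2$.

**Part (b), lower bound.** We may assume that $m=\lfloor\log_4K\rfloor\ge1$. Take a type $0$ with $u_0=\pi_0=K$, and types $k=1,\dots,m$ with $u_k=1$ and $\pi_k=4^{-k}$. Let $\mathcal F_j$ merge the types $0,\dots,j-1$.

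Put $g=\mathbf 1/u$, and take the columns $y_j=G_{j,2^j}(g)=2^jE_jg$ for $1\le j\le m$. With $\beta=\sum_{1\le i<k}4^{-i}\le1/3$,
$$\|E_kg\|_{L^2(\pi)}^2=\sum_{i=k}^m4^{-i}+\frac{(1+\beta)^2}{K+\beta}\in\big[4^{-k},\,4^{1-k}\big].$$
For $j\le k$ we have $\langle E_jg,E_kg\rangle_{L^2(\pi)}=\|E_kg\|^2_{L^2(\pi)}$. So $Y^\top\Pi Y$ has diagonal entries at least $1$, and its $(j,k)$ entry lies in $[0,\,4\cdot2^{-|j-k|}]$. Its trace is at least $m$ and its row sums are at most $12$. Lemma A.5 gives $R(\sigma,K)\ge m/12$. ∎

### A.7 Proof of Proposition 5.4

Let $\sigma(t)=ct^p$. The case $p=1$ is contained in Theorem 4.1. For $p<1$, let $\Delta_l$ be the largest Hilbert distance between two columns of $X^{(l)}$. Neither aggregation nor nonnegative combination of columns increases this diameter, and $\sigma$ multiplies it by $p$. Thus $\Delta_l\le p^l\Delta_0\to0$. Apply Lemma A.1 with $u$ equal to the first column.

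Conversely, assume that collapse always occurs. Take the complete graph on $N\ge3$ nodes with one edge removed. Then $\kappa=N/(N-1)$, and $A\mathbf 1$ is not constant. Fix a positive input of width two, and let $x^{(l)}$ be the first column of $X^{(l)}$. For $t>0$, choose
$$W^{(l)}=\frac1{\min_i(Ax^{(l)})_i}\begin{pmatrix}1&t\\0&0\end{pmatrix}.$$
Then $X^{(l+1)}=[\sigma(v_l),\sigma(tv_l)]$, where $v_l=Ax^{(l)}/\min_i(Ax^{(l)})_i$ does not depend on $t$.

By Theorem 4.1 and the triangle inequality, $\limsup_l\operatorname{sp}(v_l)\le\kappa$. If $v_l\to\mathbf 1$, then $v_{l+1}$ would converge to a multiple of $A\mathbf 1$, which is impossible. So $(v_l)$ has a limit point $v$ with $\min_iv_i=1$ and $\rho=\max_iv_i\in(1,\kappa]$.

Collapse forces $\sigma(tv)$ to be parallel to $\sigma(v)$. With $\varphi=\sigma/\sigma(1)$, this gives
$$\varphi(t\rho)=\varphi(t)\varphi(\rho)\qquad\text{for all }t>0.$$
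The numbers $\rho$ with this property form a closed multiplicative subgroup of $(0,\infty)$. Letting $N\to\infty$ shows that the subgroup accumulates at $1$, so it is all of $(0,\infty)$. Hence $\varphi$ is continuous and multiplicative, and $\varphi(t)=t^p$. Admissibility gives $0\le p\le1$. ∎

## B Limitations

Our results concern nonnegative parameters and entrywise activations. They do not address signed weights, or the non-entrywise maps that Lemma 5.2 of Zhang et al. (2026) permits. For attention networks, weak ergodicity is a hypothesis, and it can fail if attention coefficients tend to zero.

The constant $\Gamma(K)$ is exact for the class of admissible activations and for hardtanh. For tanh we determine $R(\sigma,K)-1$ up to an absolute factor, and to leading order as $K\downarrow1$. The extremal examples use large, slowly mixing graphs and wide networks, so they describe the worst case and make no prediction about a typical trained model.
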